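# What Ideal Fill-up Prediction Is Worth in Energy-efficient EPON: a Paired Sleep Rule and its Worst-case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optical network unit (ONU) can save energy by predicting when its buffer will fill and sleeping until then. The OSMP-EO protocol of Dutta and Das sleeps whenever the predicted time reaches a break-even threshold. We ask whether this is the best use of an exact prediction. We consider a lossless ONU whose constant upstream rate is at least its peak arrival rate, and compare its idle energy, on worst-case traffic, with that of a schedule that knows all arrivals. With one sleep mode, which draws a fraction $\beta$ of the doze power, the break-even rule has ratio at most $2/(1+\beta)$. We give a rule with one bit of memory that achieves the strictly smaller ratio

$$r^*(\beta)=1+\frac{4(1-\beta)}{(1+\sqrt{1+4\beta})^2}.$$

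Both bounds are sharp if a full buffer is sent in less than the break-even time. No fixed threshold then beats $2/(1+\beta)$, and the best ratio over all deterministic protocols tends to $r^*(\beta)$ as the buffer grows. For several sleep modes, we determine the corresponding optimum in the limit of widely separated break-even times.

## I. Introduction

Most of the power of an Ethernet Passive Optical Network (EPON) is drawn by its ONUs, whose transmitters are often idle. An idle ONU can doze and recover almost at once, or it can enter a sleep mode, which draws less power but has a wake-up cost. A sleep pays off only if it outlasts a break-even time, and the buffer limits how long it can last.

Sleep is scheduled either by the optical line terminal [2], [3] or by the ONU itself [1], [4]. In OSMP-EO [1], the ONU predicts its buffer fill-up time and selects the mode that is cheapest over that time. The analysis in [1] takes the prediction to be exact, as the best case for the protocol. It leaves open how far this best case is from the least possible energy, and whether break-even is the right threshold.

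Without a buffer, these questions are settled, because the traffic fixes the idle periods. Strategies without prediction are studied in [5], and their optimal deterministic ratio over all mode sets is 4 [6]. Predictions of the idle periods reduce the loss, and knowing each period in advance removes it [7], [8]. With a buffer, the ONU chooses its own idle periods, as in scheduling with deadlines. That problem has been studied offline [9], [10] and online without prediction [11], [12].

The closest results concern the Bahncard problem, in which a card multiplies ticket prices by $\beta$ for a fixed period. Fleischer [13] proved that the optimal deterministic ratio without prediction is $2-\beta$. Zhao, Tang, Chen and Deng [14] obtained $2/(1+\beta)$ from an exact prediction of the spending over the next period. This is the best bound we know for a prediction that covers one period. The algorithm of [15] uses a prediction of an entire solution.

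In this paper, we show that the break-even rule is not optimal. While an ONU sleeps, its fill-up instant stays fixed, so the predictor tells it nothing new. Sending one more packet would move that instant, possibly far. A barely profitable sleep can therefore displace a much longer one. We propose a *paired rule*, which alternates a raised threshold with the break-even threshold, and prove that it has ratio at most $r^*(\beta)$ for one sleep mode. This also improves the bound of [14] for exact predictions.

We then prove a matching lower bound for deterministic protocols, assuming that a full buffer is sent in less than the break-even time. The bound matches in the limit of large buffers. For protocols that test only with an empty buffer and never wake early, it matches up to a term exponentially small in the buffer size.

Section II describes the protocols and Section III formulates the model. Upper and lower bounds are calculated in Sections IV and V. Section VI treats several sleep modes, Section VII discusses the results, and Section VIII concludes.

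## II. Protocol description

We first describe the ONU and its predictor, and then the two sleep rules. Table I lists the notation.

**Table I: Notation**

| Notation | Description |
|---|---|
| $a_n$ | Arrival time of packet $n$ |
| $\sigma$ | Transmission time of a packet |
| $N_{th}$, $B$ | Buffer threshold in packets, and $B=N_{th}-1\ge1$ |
| $\Delta$ | $B\sigma$ |
| $T_{bf}$ | Time remaining until the buffer fills |
| $P_j$, $E_j$, $T_j$ | Power, wake-up energy and break-even time of mode $j$ |
| $f(x)$ | Least energy of a gap of length $x$ |

### A. The ONU and its predictor

Packets are sent in order. If packet $n$ is the first whose transmission has not begun, the buffer fills at time $a_{n+B}$, and the predictor reports this instant. A schedule is *lossless* if each packet $n$ starts in $[a_n,a_{n+B}]$.

The time during which nothing is sent is divided into *gaps*, each spent in one mode. Mode 0 is doze and modes $1,\dots,M$ are sleep modes, with $P_0>\dots>P_M>0$ and $E_0=0$. As in [1], the cost of a gap is affine in its length. A gap of length $x$ in mode $j$ costs $E_j+P_jx$, so its least cost is

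$$f(x)=\min_j\,(E_j+P_jx).$$

This function is concave and increasing, with $f(0)=0$. Mode $j$ is cheapest on $[T_j,T_{j+1}]$, where $0=T_0<T_1<\dots<T_M<T_{M+1}=\infty$.

### B. Break-even rule

A *fixed-threshold rule* with threshold $\theta$ makes the following test whenever the buffer becomes empty.

- If $T_{bf}\ge\theta$, the ONU waits in the cheapest mode until the buffer fills, and then empties it.
- Otherwise, it dozes until the next packet arrives and sends it.

The *break-even rule* has $\theta=T_1$. It is the decision rule of OSMP-EO, except that OSMP-EO tests after sending a batch, even if further packets have arrived meanwhile.

### C. Paired rule

Let $M=1$, $\beta=P_1/P_0$ and $\gamma=1-\beta$. Let $y$ be the positive root of $\beta y^2+y=1$, and put

$$y=\frac{2}{1+\sqrt{1+4\beta}},\qquad q=1+y,\qquad r^*=y+y^2=1+\gamma y^2. \tag{1}$$

The ONU keeps one bit, initially 0, and acts whenever the buffer becomes empty.

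**Case bit = 0.** If $T_{bf}<qT_1$, it dozes until the next packet arrives and sends it. Otherwise, it sleeps until the buffer fills, empties it, and sets the bit to 1.

**Case bit = 1.** It waits until the buffer fills, asleep if $T_{bf}\ge T_1$ and dozing otherwise. It then empties the buffer and sets the bit to 0.

The two consecutive gaps that end at fill-up form a *pair*. The equation for $y$ gives

$$1-r^*\beta=\gamma y,\qquad (1-r^*\beta)\,q=r^*\gamma,\qquad \gamma+\beta q=1/y. \tag{2}$$

It also gives $y^{-2}=1+\beta+\beta y$. Hence $r^*<1+\gamma/(1+\beta)=2/(1+\beta)$.

## III. Model formulation and description

The analysis makes the following assumptions.

- The traffic is arbitrary, subject to $a_1\ge0$, $a_{n+1}-a_n\ge\sigma$ and $a_n-n\sigma\to\infty$.
- The prediction is exact.
- The lead time needed to wake from mode $j$ is at most $T_j$, so the cheapest mode is always usable.

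A *protocol* is a deterministic lossless rule that uses only the arrivals and predictions seen so far.

A *full-sleep protocol* is one that reads the predictor only while the buffer is empty. At any such time, it either stays awake, sending packets as they come, or commits to a gap that lasts until fill-up, after which it empties the buffer. Its choice may depend on the whole history. The rules of Section II are full-sleep protocols.

We compare schedules over their first $H$ units of idle time, cutting the last gap at $H$. A protocol has *ratio at most $r$* if, for all traffic and all $H$, its idle energy is at most $r$ times that of any lossless schedule, plus a constant independent of the traffic and of $H$.

At any real time, the idle times of two lossless schedules differ by at most $N_{th}\sigma$. A comparison over equal real time therefore gives the same ratio. Upper bounds remain valid if the transmission energy is added to both sides. Our lower bounds concern idle energy.

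We now measure time on a clock that runs only during gaps. The endpoints of gaps on this clock are called *stops*. Define the *position* $b_n$ of packet $n$ and the *reach* $R(I)$ of a point $I$ by

$$b_n=a_n-(n-1)\sigma,\qquad n(I)=\min\{n:b_n>I\},\qquad R(I)=b_{n(I)+B}+\Delta .$$

The positions can be any nonnegative, nondecreasing, unbounded sequence, and $R$ is nondecreasing. The following claim adapts the link between gap scheduling and hitting sets of intervals [10].

**Claim 1.** *Points $0=I_0<I_1<\cdots$ tending to infinity are the stops of a lossless schedule if and only if $I_{j+1}\le R(I_j)$ for all $j$. If the buffer is empty at $I$, then $T_{bf}=R(I)-I$. The gap that a protocol starts at $I$ is determined by $b_1,\dots,b_{n(I)+B}$.*

*Proof.* If packet $n$ is sent at stop $I$, it starts at real time $I+(n-1)\sigma$. Losslessness thus means $b_n\le I\le b_{n+B}+\Delta$.

Packet $n(I_j)$ must be sent at a stop in $(I_j,R(I_j)]$, which proves necessity. Conversely, send packet $n$ at the first stop that is at least $b_n$. If this stop is $I_{j+1}$, then $n(I_j)\le n$, so $I_{j+1}\le R(I_j)\le b_{n+B}+\Delta$.

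With an empty buffer at $I$ and $n=n(I)$, we have $T_{bf}=a_{n+B}-I-(n-1)\sigma=R(I)-I$.

Finally, the first unsent packet during a gap from $I$ has index at most $n(I)$. No packet later than $n(I)+B$ is therefore predicted, or arrives, before the gap ends. ∎

When $M=1$, we choose units with $P_0=T_1=1$, so that $f(x)=\min\{x,\gamma+\beta x\}$.

## IV. Calculation of upper bounds

Call an interval $[u,v)$ *admissible* if $v\le R(u)$. We use the standard method of dual fitting. We spread a charge over $[0,H)$ that covers the energy of the protocol up to a constant. If every admissible interval of length $\ell$ receives at most $rf(\ell)$, then Claim 1 shows that the ratio is at most $r$. The last gap may be priced at $f$ of its cut length, which changes its cost by at most $E_M$ if it was spent in the cheapest mode.

### A. Break-even rule

**Theorem 1.** *For any $M$, the break-even rule has ratio at most $G=\sup_{x>0}2f(x)/f(2x)$. For $M=1$, $G=2/(1+\beta)$.*

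*Proof.* Spread the cost of each gap uniformly over it. The density never exceeds $P_0$. By concavity, a part of length $x$ of a sleep receives at most $f(x)$.

Let $[u,v)$ be admissible, with length $\ell$. If $u$ lies in a doze gap, then $\ell<T_1$, and the charge is at most $P_0\ell=f(\ell)$.

Otherwise, $u$ lies in a sleep ending at some $I$, and $v\le R(I)$. The interval $[I,R(I))$ is either another sleep or shorter than $T_1$. So the charge is at most $f(x)+f(\ell-x)$ for some $x$, which is at most $2f(\ell/2)\le Gf(\ell)$.

For $M=1$, the quotient $2f(x)/f(2x)$ is nondecreasing up to $x=1$ and decreasing afterwards. ∎

The value $2/(1+\beta)$ is the counterpart of the bound in [14].

### B. Paired rule

**Theorem 2.** *For $M=1$, the paired rule has ratio at most $r^*(\beta)$, for all $N_{th}$ and $\sigma$.*

The first gap of a pair has length at least $q$. Call its first $q$ units the *head* of the pair. A point is *heavy* if it lies in a head or in a doze gap outside the pairs. We charge density 1 to heavy points and density $r^*\beta<1$ to all others. The theorem follows from Lemmas 1 and 2.

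**Lemma 1.** *The charge on a pair covers its cost.*

*Proof.* Let the gaps have lengths $x_1\ge q$ and $x_2\ge0$. By (2), the charge is $r^*\gamma+r^*\beta(x_1+x_2)$. Subtracting the cost $\gamma+\beta x_1+f(x_2)$ leaves

$$(r^*-1)(\gamma+\beta x_1)+\big(r^*\beta x_2-f(x_2)\big).$$

The first term is at least $\gamma y^2(\gamma+\beta q)=\gamma y$. The second is smallest at $x_2=1$, where it equals $-\gamma y$.

This also covers a pair cut by $H$ after its head. A pair cut inside its head is charged its full length, which is at least its price. ∎

**Lemma 2.** *An admissible interval of length $\ell$ receives at most $r^*f(\ell)$.*

*Proof.* We first show that the heavy part of an admissible interval $[u,v)$ has length at most $q$. Let $p$ be its first heavy point, if there is one. Then $v\le R(p)$.

If $p$ lies in a doze gap outside the pairs, then $R(p)<p+q$.

If $p$ lies in a head, let $I$ be the end of the first gap of that pair. Then $v\le R(I)$, and $R(I)$ is the end of the pair. The heavy part is thus contained in this one head.

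By (2), the charge is at most

$$\min\{\ell,\ r^*\beta\ell+(1-r^*\beta)q\}=\min\{\ell,\ r^*(\gamma+\beta\ell)\}\le r^*f(\ell).\qquad∎$$

## V. Calculation of lower bounds

### A. Fixed thresholds

**Theorem 3.** *Let $\Delta<T_1$. The ratio of the break-even rule is exactly $G$. If $M=1$, every fixed-threshold rule has ratio at least $2/(1+\beta)$.*

*Proof.* The quotient $2f(x)/f(2x)$ is nondecreasing on $(0,T_1]$, so it suffices to consider $x\ge T_1$. For small $\eta>0$, put one packet at position $\eta$, then $B$ packets at $x-\Delta$, and then $B+1$ packets at $2x-\Delta$. Repeat with period $2x$.

We have $R(0)=x$ and $R(\eta)=R(x)=2x$. The break-even rule pays $2f(x)$ per period. A schedule with stops at $\eta$ and $2x$ pays at most $P_0\eta+f(2x)$. Letting $\eta\to0$ proves the first statement.

Now let $M=1$. For $\theta\le1$, use the same traffic with $x=1$. For $\theta>1$, take $x=\theta$ and move the last group to $Q-\Delta$, where $Q=2\theta-\eta$. Add groups of $B+1$ packets at most $1-\Delta$ apart, ending at $Q$, and repeat with period $Q$.

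The rule sleeps to $\theta$ and then dozes to $Q$, while $R(\eta)=Q$. Since $f(\theta)\le\theta$, its ratio is at least

$$\frac{f(\theta)+\theta}{f(\theta)+\beta\theta}\ge\frac2{1+\beta}.\qquad∎$$

In the first traffic pattern, each batch has exactly $N_{th}$ packets and leaves the buffer empty. The lower bound $G$ therefore also holds with the batch-wise test of OSMP-EO.

### B. Arbitrary protocols

**Theorem 4.** *Let $M=1$ and $\Delta<T_1$. Let $1<r<r^*$ and $z=(1-r\beta)/\gamma$, and let $J\ge2$ be an integer with $z^J\le r^*-r$.*

*(a) If $N_{th}\ge J$, every full-sleep protocol has ratio at least $r$.*

*(b) If $N_{th}\ge K^J$ for an integer $K\ge2$, every protocol has ratio at least $r/(1+4/K)$.*

By (2), $y<z<1$. Hence $J$ exists, and

$$\delta:=z+z^2-r>r^*-r\ge z^J. \tag{3}$$

In case (a), we let $K\ge2$ be arbitrary.

Call a gap *long* if its length exceeds 1, and *short* otherwise. The time that a full-sleep protocol spends awake is regarded as divided into short gaps, which does not change its cost. A short gap costs at least its length. A long gap of length $x$ costs at least $\gamma+\beta x$.

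The traffic is built in *phases*, and positions are measured from the start of the current phase. A phase consists of *stages*. Stage $k$ begins at $S_{k-1}$, with $S_0=0$, and offers a sleep up to a point $Q_k$.

- If the protocol takes a long gap $[I_k,S_k)$, the stage is *accepted*. We put $c_k=1+I_k-S_{k-1}$, and the next stage begins at $S_k$.
- If the protocol gets to $Q_k$ by short gaps, the stage is *refused*, and the phase ends at $Q_k$.

The offers are defined by

$$V_0=0,\qquad V_1=1,\qquad V_{k+1}=V_{k-1}+c_k,$$

$$zX_k=rV_k+(1-z)S_{k-1}-\sum_{i<k}c_i,\qquad Q_k=S_{k-1}+\max\{1,X_k\}. \tag{4}$$

Lemma 3 shows that the protocol cannot keep accepting. Lemma 4 realizes the offers by traffic. Lemma 5 shows that a refusal costs the factor $r$.

**Lemma 3.** *Suppose that $S_k\le Q_k$ in each accepted stage so far. Then every $X_k$ defined so far is at most 2, and stage $J$ is not among the accepted stages.*

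*Proof.* Put $u_k=V_k-V_{k-1}$ and $Z_k=X_k-u_k$. Then $u_1=1$ and $Z_1=(r-z)/z$, so

$$Z_1/z=1-\delta z^{-2}. \tag{5}$$

In particular, $Z_1<1$.

If stage $k$ is accepted, then $1\le c_k<S_k-S_{k-1}\le X_k$. Since $u_k+u_{k+1}=c_k$,

$$1-u_k\le u_{k+1}\le Z_k. \tag{6}$$

By (4),

$$zX_{k+1}=zX_k+ru_{k+1}+(1-z)(S_k-S_{k-1})-c_k\le Z_k+(r-1)u_{k+1}.$$

Put $\kappa=1+z-r$, which is positive by (3). The last inequality becomes

$$zZ_{k+1}\le Z_k-\kappa u_{k+1}. \tag{7}$$

We show by induction that $0\le u_k\le1$ and that, for $k\ge2$,

$$Z_k\le\begin{cases}1-\delta z^{-k}-\kappa u_k/z,&k\text{ even},\\ Z_1-\delta z^{-k},&k\text{ odd}.\end{cases} \tag{8}$$

The bounds on $u_{k+1}$ follow from (6), because $u_k\le1$ and $Z_k\le1$. For $k=2$, (8) follows from (5) and (7). The step from an odd $k\ge3$ follows from (7) and $Z_1/z<1$. For the step from an even $k$, (6) gives $u_k/z+u_{k+1}\ge1$. Hence

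$$zZ_{k+1}\le1-\kappa-\delta z^{-k}=zZ_1-\delta z^{-k}.$$

This completes the induction.

It follows that $X_k=Z_k+u_k\le2$. By (3) and (8), $Z_J<0$ if stage $J$ is reached. Acceptance of that stage would contradict (6). ∎

**Lemma 4.** *Traffic can be generated so that every stage is accepted or refused, and $R(S_{k-1})\ge Q_k$. In an accepted stage, $S_k\le Q_k$, and there is a point $I_k'\in[I_k,S_k]$ with $I_k'\le I_k+2/K$ and $R(I_k')\ge Q_{k+1}$.*

*Proof.* We fix positions while simulating the protocol. At the start of a phase, all fixed positions are at most 0. The protocol is at its initial stop, or has just reached a stop in $[0,\Delta]$ by a short gap. Lemma 3, applied to the stages already built, gives $1\le Q_k-S_{k-1}\le2$ and $k\le J$.

**Case (a).** Stage $k$ uses the next $B+1$ packets. The last is put at $Q_k-\Delta$, so the predictor reports the reach $Q_k$.

The other packets are also put at $Q_k-\Delta$, unless the protocol starts a long gap at some $I_k$ before any of them arrives. In that event $S_k=Q_k$, and $k\le J-1\le B$. We then put the first $B+1-k$ packets at a point $I_k'>I_k$ with $I_k'\le\min\{I_k+2/K,\,Q_k-\Delta\}$, and the rest at $Q_k-\Delta$. Such a point exists because $I_k<Q_k-1$. The protocol could not observe this choice before it committed.

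Packet $n(I_k')+B$ is the $(B+1-k)$-th packet of stage $k+1$, or a later one. At most $B-k$ packets of that stage are moved away from $Q_{k+1}-\Delta$. Hence $R(I_k')\ge Q_{k+1}$.

**Case (b).** Put $w_k=K^{J-k}\le B$. When stage $k$ begins, append $w_k$ packets in equal steps from the last fixed position (from 0 if $k=1$) to $Q_k-\Delta$.

For $k\ge2$ we have $Q_{k-1}-1<S_{k-1}\le Q_{k-1}$, and so $0<Q_k-Q_{k-1}\le2$. The fixed positions therefore divide $[0,Q_k-\Delta]$ into steps of length at most $2/w_k$.

At each stop $I<Q_k-\Delta$ of the stage, append packets at $Q_k-\Delta$ until packet $n(I)+B$ is fixed. By Claim 1, this determines the next gap. Packet $n(I)+B$ does not precede the last of the $w_k$ packets. This holds for $k=1$ because $w_1\le B$, and is checked next for later stages. Thus $R(I)=Q_k$.

Suppose that a long gap starts at $I_k$, and let $n=n(I_k)$. The last fixed packet is $n+B$, so packet $n+B+w_{k+1}$ will be put at $Q_{k+1}-\Delta$. Take $I_k'=b_{n+w_{k+1}-1}$. Then

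$$I_k'\le I_k+2w_{k+1}/w_k=I_k+2/K<S_k .$$

Every $I\ge I_k'$ has $n(I)+B\ge n+B+w_{k+1}$. This gives $R(I)\ge Q_{k+1}$, and also the property required for the next stage.

**End of a phase.** In either case, the protocol may reach a stop in $[Q_k-\Delta,Q_k]$ without a long gap. From then on, whenever it is at a stop $I<Q_k$ with no fixed position beyond $I$, put $B+1$ packets at $\min\{Q_k,\,I+1-\Delta\}$.

The reach is then at most $I+1$. All gaps remain short until the protocol arrives at a stop in $[Q_k,Q_k+\Delta]$. The stage is refused, and the starting conditions hold for a new phase at $Q_k$. ∎

**Lemma 5.** *Let a phase end in stage $k$, and put $W=\beta Q_k+\gamma V_k$. Then $W\ge k/2$. The protocol pays at least $rW$ on the phase, and a lossless schedule crosses it for at most $(1+4/K)W$.*

*Proof.* The first statement follows from $Q_k\ge k$ and $V_k\ge k/2$.

An accepted stage $i$ costs the protocol at least $\beta(S_i-S_{i-1})+\gamma c_i$. The refused stage costs at least its length $x=Q_k-S_{k-1}$. Since $x\ge X_k$, (4) gives

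$$\sum_{i<k}c_i+x\ge rV_k+(1-z)Q_k .$$

The total is therefore at least $\beta Q_k+\gamma\big(rV_k+(1-z)Q_k\big)$. This equals $rW$, because $\gamma(1-z)=(r-1)\beta$.

Next, we show that any $p\in[S_{i-1},Q_i]$ can be reached from 0 with at most $i$ admissible gaps, at a cost of at most

$$\beta p+\gamma V_i+2i/K .$$

For $i=1$, use one sleep. For $i\ge2$, go to $S_{i-2}$ by induction, at no cost if $i=2$. Then doze in one gap to $I'_{i-1}$, and sleep to $p$. Both gaps are admissible by Lemma 4. Together they cost at most $\beta(p-S_{i-2})+\gamma c_{i-1}+2/K$, and $V_i=V_{i-2}+c_{i-1}$.

Taking $p=Q_k$ gives a cost of at most $W+2k/K\le(1+4/K)W$. ∎

*Proof of Theorem 4.* Repeat the phases indefinitely. The sum of the values $W$ diverges, so the additive constant has no effect. By Lemma 5, the ratio is at least $r/(1+4/K)$. In case (a), let $K\to\infty$. ∎

Theorems 2 and 4 show that, for $M=1$ and $\Delta<T_1$, the best ratio tends to $r^*(\beta)$ as $N_{th}\to\infty$. In case (a), we may take $r^*-r=((1+y)/2)^{N_{th}}$ for all large $N_{th}$, so the convergence is exponential.

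## VI. Calculation for several sleep modes

**Theorem 5.** *Fix $P_0>\dots>P_M>0$ and let $\beta=\min_jP_j/P_{j-1}$. Suppose that $T_j\le\varepsilon^2T_{j+1}$ for $1\le j<M$, where $0<\varepsilon\le1/2$. Then some protocol has ratio at most $r^*(\beta)+O(\varepsilon)$. If $\Delta<T_1$ and $N_{th}$ is large enough in terms of $\varepsilon$ and the powers, every protocol has ratio at least $r^*(\beta)-O(\varepsilon^2)$. The implied constants depend only on the powers.*

*Proof.* Let $q_j$ and $r_j$ be the values in (1) for the power ratio $P_j/P_{j-1}$. Since $r^*$ is decreasing, $\max_jr_j=r^*(\beta)$. Put

$$g_j(x)=\min\{P_{j-1}x,\ (P_{j-1}-P_j)T_j+P_jx\}.$$

From $E_j=\sum_{i\le j}(P_{i-1}-P_i)T_i\le P_0T_j$, we obtain

$$f\le g_j+E_{j-1}\ \text{ everywhere},\qquad f\ge g_j\ \text{ on }[0,T_{j+1}]. \tag{9}$$

**Lower bound.** Choose $j$ with $r_j=r^*(\beta)$, and apply the construction of Theorem 4(b) to $g_j$. The gaps of the protocol have length at most $2T_j\le T_{j+1}$, so each costs at least $g_j$ of its length.

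The schedule of Lemma 5 uses at most $k$ gaps in a phase of $k$ stages. By (9), it pays at most $kE_{j-1}$ more than under $g_j$. Since $W\ge kP_{j-1}T_j/2$, this excess is $O(\varepsilon^2)W$. Take $r$ within $\varepsilon^2$ of $r_j$, and $K\ge\varepsilon^{-2}$.

**Upper bound.** Put $h_j=\sqrt{T_jT_{j+1}}$ for $1\le j<M$, and $h_M=\infty$. For $j<M$, we have $q_jT_j\le T_j/\varepsilon\le h_j\le\varepsilon T_{j+1}$.

The *level* of a test is the largest $j$ with $T_{bf}\ge q_jT_j$, or 0 if there is none. At level 0, the ONU dozes until the next packet and sends it. At level $j\ge1$, it takes a pair of gaps, each of length $\min\{T_{bf},h_j\}$ for the then current $T_{bf}$. It uses the cheapest mode and empties the buffer after each gap.

A pair is *complete* if both gaps end at fill-up. Its *head* is then its first $q_jT_j$ units. We charge the following densities:

- $P_0$ on doze gaps of level 0;
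- $P_j$ on incomplete pairs of level $j$;
- $P_{j-1}$ on the head of a complete pair of level $j$, and $r_jP_j\le P_{j-1}$ on the rest of it.

An incomplete pair has length at least $h_j$, and its cost exceeds its charge by at most $2E_j$. For a complete pair, the excess is at most $2E_{j-1}$, by Lemma 1 and (9). The energy is thus at most $1+O(\varepsilon)$ times the charge, plus a constant for the pair cut by $H$.

Consider an admissible interval of length $\ell\in[T_k,T_{k+1})$. If $k=0$, its charge is at most $P_0\ell=f(\ell)$. Let $k\ge1$. If the interval begins inside a pair of level below $k$, discard its part in that pair, which has length at most $2\varepsilon T_k$. Two bounds hold for the remainder.

First, density above $r_kP_k$ occurs only at levels below $k$ and in heads of level $k$. Consider the first point of either kind. If it has level below $k$, it is a point of level 0 or the start of a pair, so its reach is less than $q_kT_k$ ahead. If it lies in a head, the interval ends within that pair, as in Lemma 2. Points of these two kinds therefore occupy length at most $q_kT_k$.

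Second, density above $P_{k-1}$ requires $k\ge2$. It occurs only at levels below $k-1$ and in complete pairs of level $k-1$. The first point of either kind has its reach at most $h_{k-1}\le\varepsilon T_k$ ahead.

By (2) and (9), the total charge is at most

$$r_kP_k\ell+(P_{k-1}-r_kP_k)q_kT_k+O(\varepsilon T_k)=r_kg_k(\ell)+O(\varepsilon T_k)\le\big(r_k+O(\varepsilon)\big)f(\ell).\qquad∎$$

## VII. Result and discussion

### A. Comparison with existing literature

Table II evaluates the formulas for the powers used in [1], with $P_0=2.39$ W and one sleep mode at a time.

**Table II: Worst-case ratios of idle energy**

| Sleep mode | $\beta$ | Break-even rule | Paired rule | Raised threshold |
|---|---|---|---|---|
| Fast sleep, 1.28 W | 0.536 | 1.302 | 1.242 | $1.72\,T_1$ |
| Deep sleep, 0.75 W | 0.314 | 1.522 | 1.439 | $1.80\,T_1$ |

The threshold of 0.48 Mb in [1] is 40 packets. For $r=r^*-10^{-3}$, both rows satisfy $z^{40}<10^{-3}$. At this buffer size, and with $\Delta<T_1$, no full-sleep protocol improves on $r^*$ by more than $10^{-3}$.

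The rate assumptions hold for the parameters of [1] if the buffer is drained at the 1 Gb/s line rate. They do not hold for a fixed one-sixteenth share, which is below the 100 Mb/s peak arrival rate.

Theorem 2 also applies to the Bahncard problem with card price $C$. Lay the tickets end to end, with lengths equal to their prices in units of $C/(1-\beta)$. Let $R(I)$ be the end of the last ticket covered by a card bought for the ticket containing $I$. A card is then a sleep, and a full-price ticket is a doze gap.

Lemmas 1 and 2 use only that $R$ is nondecreasing and constant on each doze gap outside the pairs. The exact one-period prediction of [14] therefore yields the ratio $r^*(\beta)<2/(1+\beta)$. The algorithm of [14] also has a guarantee under arbitrary prediction errors, which we do not claim.

### B. Design insights

*Memory is needed.* By Theorem 3, retuning a single threshold cannot improve the worst case for one sleep mode. One bit that alternates two thresholds does improve it. By Theorem 4, further memory gains nothing for large buffers.

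*Safety margins are tolerated.* Let $M=1$, and suppose that the paired rule uses an estimate between $T_{bf}/(1+\eta)$ and $T_{bf}$. Lemma 1 is unchanged. In Lemma 2, the reach of a doze point is now less than $(1+\eta)q$ ahead. An admissible interval that meets a head extends beyond the pair by at most $\eta$ times the length of the second gap, and only if it contains that gap. Its heavy part is therefore at most $q+\eta\ell$. Since $f(\ell)\ge\beta\ell$, the ratio is at most $r^*+\eta/\beta$.

*The gain is in the worst case.* On steady traffic with $T_1<T_{bf}<qT_1$, the paired rule never sleeps, and the break-even rule is better. The paired rule suits an ONU that can trust its prediction of the next fill-up but has no model of the traffic beyond it.

## VIII. Conclusion

An exact fill-up prediction does not make the break-even rule optimal. For one sleep mode, alternating two thresholds lowers the worst-case guarantee from $2/(1+\beta)$ to $r^*(\beta)$. When a full buffer is sent in less than the break-even time, no deterministic protocol does better in the limit of large buffers. The same function governs several sleep modes with widely separated break-even times. We have not determined the optimum for randomized protocols, for slower upstream rates, or for several modes with comparable break-even times.

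## References

[1] S. Dutta and G. Das, "Design of energy-efficient EPON: a novel protocol proposal and its performance analysis," arXiv:1812.08605, 2018.

[2] M. Taheri and N. Ansari, "Multi-power-level energy saving management for passive optical networks," arXiv:1405.4272, 2014.

[3] D. Pham Van et al., "Energy-saving framework for passive optical networks with ONU sleep/doze mode," *Opt. Express*, vol. 23, no. 3, 2015.

[4] C. Bhar et al., "Designing a green optical network unit using ARMA-based traffic prediction for quality of service-aware traffic," *Photonic Netw. Commun.*, vol. 32, 2016.

[5] J. Augustine, S. Irani and C. Swamy, "Optimal power-down strategies," *SIAM J. Comput.*, vol. 37, 2008.

[6] "Multislope ski rental: the deterministic ratio tends to 4, and how fast," arXiv:2612.13287, 2026.

[7] T. Lu, M. Chen and L. L. H. Andrew, "Simple and effective dynamic provisioning for power-proportional data centers," *IEEE Trans. Parallel Distrib. Syst.*, vol. 24, 2013.

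[8] A. Antoniadis, C. Coester, M. Eliáš, A. Polak and B. Simon, "Learning-augmented dynamic power management with multiple states via new ski rental bounds," *NeurIPS*, 2021.

[9] P. Baptiste, M. Chrobak and C. Dürr, "Polynomial-time algorithms for minimum energy scheduling," *ACM Trans. Algorithms*, vol. 8, 2012.

[10] M. Chrobak, M. Golin, T.-W. Lam and D. Nogneng, "Scheduling with gaps: new models and algorithms," *J. Scheduling*, vol. 24, 2021.

[11] J.-J. Chen, M.-J. Kao, D. T. Lee, I. Rutter and D. Wagner, "Online dynamic power management with hard real-time guarantees," *Theoret. Comput. Sci.*, vol. 595, 2015.

[12] "Minimum-energy scheduling with wake-up costs: online equivalence and offline complexity," arXiv:2612.08972, 2026.

[13] R. Fleischer, "On the Bahncard problem," *Theoret. Comput. Sci.*, vol. 268, 2001.

[14] H. Zhao, X. Tang, P. Chen and S. Deng, "Learning-augmented algorithms for the Bahncard problem," *NeurIPS*, 2024.

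[15] É. Bamas, A. Maggiori and O. Svensson, "The primal-dual method for learning augmented algorithms," *NeurIPS*, 2020.
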